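# Nearly Tight Generalization Bounds for Collective Inference on Every Bounded-degree Graph

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A collective classifier is often trained and evaluated on one large network. London, Huang and Getoor [14] proposed an explanation of why this can work. Suppose that the data are weakly dependent, and that changing one input changes the predictions by at most $\beta$ in total, a property they call *collective stability*. Then the loss on $m$ examples of size $n$ is within $\mathrm O((1+\beta)/\sqrt{mn})$ of the risk. They left open whether common collective models have $\beta=\mathrm O(1)$. Sufficient conditions are now known, through strongly convex inference [16, 19] and through surrogate losses [15]. These results do not say whether stability is necessary, or how stable inference can be while still solving its model. Lower bounds on the sensitivity of approximation algorithms have appeared recently [7, 20, 21], but there the hard instance includes the choice of graph. In network analysis, the graph is given.

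We answer both questions, graph by graph. Let $\kappa$ be the smallest size of the pieces into which the graph can be broken by deleting a small fraction of its edges. Solving each piece separately gives the upper bounds below for every pairwise model. Our main result is that no sufficiently accurate approximation of maximum a posteriori (MAP) inference does substantially better, whatever its running time. This holds even for the binary graph-cut model, where MAP inference is computationally easy. Up to constants, for any fixed $\gamma>0$:

| Quantity | Upper bound | Lower bound |
|---|---|---|
| Uniform collective stability | $\kappa$ | $\kappa^{1-\gamma}$ |
| Generalization error, weakly dependent data | $\min\{1,\kappa/\sqrt n\}/\sqrt m$ | $\min\{1,\kappa^{1-\gamma}/\sqrt n\}/\sqrt m$ |
| Generalization error, independent data | $\sqrt{\kappa/(mn)}$ | $\sqrt{\kappa^{1-\gamma}/(mn)}$ |

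The lower bounds apply to every estimate of the risk computed from the training data. They assume an accuracy polynomially finer than the upper bounds provide. It follows that the rate $1/\sqrt{mn}$ is attainable exactly on *hyperfinite* graph families. Along the way we prove a converse to the premise of [14]: for an arbitrary predictor, stability under about $\sqrt n$ simultaneous changes is both necessary and sufficient for generalization from one example.

Inference by decomposition is a known technique [10, 13], and its statistical power on amenable graphs was studied in [5]. The new ingredient is the lower bound. A graph that cannot be broken into small pieces contains a region where all smooth labelings lie near a low-dimensional subspace. This step adapts a theorem of Arora, Barak and Steurer [1]. If inference were stable, a fixed-point argument in that subspace would produce an input on which the prediction contradicts most of the evidence. Topological arguments have been used against a different kind of stability in [3].

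## 2 Preliminaries

Let $G=(V,E)$ be an undirected graph with $V=[n]$ and maximum degree at most $\Delta\ge1$. Write $e(S,S')$ for the number of edges between disjoint sets of nodes.

**Definition 1.** For $\eta\in(0,1]$, the *fragment size* $\kappa(G,\eta)$ is the least integer $k$ such that deleting at most $\eta n$ edges leaves components of at most $k$ nodes. A family $\mathcal G$ is *hyperfinite* [6] if $\sup_{G\in\mathcal G}\kappa(G,\eta)<\infty$ for every $\eta$.

An example is a random field $\mathbf Z=(Z_i)_{i\in V}$. Each $Z_i=(X_i,Y_i)$ consists of an input in a finite set $\mathcal X$ and a label in $\{\pm1\}$. A *predictor* is any map $h:\mathcal X^n\to[-1,1]^n$. Fractional outputs stand for independent random labels with those means. The loss and the risk are
$$L(h,\mathbf Z)\triangleq\frac1n\sum_{i=1}^n\frac{1-Y_i\,h(\mathbf X)_i}{2},\qquad \overline L(h)\triangleq\mathbb E[L(h,\mathbf Z)].$$
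The *empirical loss* is the average of $L$ over $m$ independent examples.

**Definition 2.** A *pairwise model* on $G$ is an energy
$$\mathcal E_x(y)=\sum_{i\in V}\phi_i(x_i,y_i)+\sum_{\{i,j\}\in E}\phi_{ij}(x_i,x_j,y_i,y_j),\qquad 0\le\phi_{ij}\le1,$$
extended multilinearly from $y\in\{\pm1\}^n$ to $[-1,1]^n$. A predictor is *$\epsilon$-accurate* if $\mathcal E_x(h(x))\le\min_y\mathcal E_x(y)+\epsilon n$ for every $x$.

Exact MAP inference is $0$-accurate. Our lower bounds use a standard model of image restoration [9] and semi-supervised node classification [2]. The *cut model* with weight $\lambda>0$ has $\mathcal X=\{-1,0,1\}$, where $0$ means that a node has no local evidence, and
$$\mathcal E_x(y)=\operatorname{cut}(y)+\lambda\sum_{i\in V}\frac{|x_i|-x_iy_i}{2},\qquad \operatorname{cut}(y)\triangleq\sum_{\{i,j\}\in E}\frac{1-y_iy_j}{2}.$$

**Definition 3.** Let $\omega_h(r)$ be the maximum of $\|h(x)-h(x')\|_1$ over inputs that differ in at most $r$ coordinates. The *uniform collective stability* of $h$ [14] is $\beta(h)\triangleq\omega_h(1)$.

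By the triangle inequality, $\omega_h(d)\le\lceil d/r\rceil\,\omega_h(r)$ for all positive integers $d,r$.

### 2.1 Concentration Inequalities

We measure dependence by the coupling matrix. Fix an ordering of the nodes. For every $i$, every history $\mathbf Z_{1:i-1}=\mathbf z$, and every two values of $Z_i$ that have positive probability after it, fix a coupling of the two conditional laws of $\mathbf Z_{i+1:n}$. For $j>i$, let $\theta_{i,j}$ be the largest probability with which one of these couplings disagrees at $j$. Let $\theta_{i,i}=1$, and $\theta_{i,j}=0$ for $j<i$.

Denote by $\mathcal P_\theta$ the set of distributions for which some ordering and couplings give $\|\mathbf\Theta\|_\infty=\max_i\sum_j\theta_{i,j}\le\theta$. Thus $\mathcal P_1$ consists of the product distributions. Requiring maximal couplings, as in [14], changes nothing: mass moved into and out of the same point can be rerouted directly without increasing any disagreement probability.

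**Theorem 1** ([4]; see also [12])**.** *Let the law of $\mathbf Z$ be in $\mathcal P_\theta$, and let $F$ change by at most $c$ when one coordinate changes. Then, for all real $t$,*
$$\mathbb E\,e^{t(F-\mathbb EF)}\le e^{t^2nc^2\theta^2/8}.$$
*In particular, $\operatorname{Var}F\le nc^2\theta^2/4$.*

Indeed, the couplings confine each increment of the Doob martingale to an interval of length $c\theta$, so Hoeffding's lemma applies.

## 3 Generalization

A lower bound for the empirical loss alone would leave open the possibility of a better estimate of the risk. We therefore allow all estimates.

**Definition 4.** The *generalization error* of $h$ is
$$\mathcal R_{\theta,m}(h)\triangleq\inf_{\hat L}\ \sup_{\mathbb P\in\mathcal P_\theta}\Big(\mathbb E\big[(\hat L-\overline L(h))^2\big]\Big)^{1/2},$$
where $\hat L$ ranges over all functions of $m$ independent examples drawn from $\mathbb P$.

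Every upper bound on $\mathcal R_{\theta,m}$ below is achieved by the empirical loss. Here is the main theorem.

**Theorem 2.** *Let $G$ have $n\ge64$ nodes and maximum degree at most $\Delta$. Let $\eta\in(0,1]$, $\kappa\triangleq\kappa(G,\eta)$ and $m\ge1$.*

*(a) Every pairwise model on $G$ has an $\eta$-accurate predictor $h$ such that, for all $\theta\ge1$,*
$$\beta(h)\le2\kappa,\qquad \mathcal R_{\theta,m}(h)\le\frac1{2\sqrt m}\min\Big\{1,\frac{\theta\kappa}{\sqrt n}\Big\},\qquad \mathcal R_{1,m}(h)\le\frac12\sqrt{\frac{\kappa}{mn}}.$$

*(b) Suppose that $\kappa\ge2$ and $\gamma\in(0,1)$, and let*
$$0<\lambda\le\frac{\gamma\eta^2}{3200\Delta},\qquad 0\le\epsilon\le\frac{\lambda\eta}{2\Delta}.$$
*Then every $\epsilon$-accurate predictor $h$ for the cut model with weight $\lambda$ satisfies*
$$\beta(h)\ge\frac{\kappa^{1-\gamma}}{1200},\qquad \mathcal R_{2,m}(h)\ge\frac{c}{\sqrt m}\min\Big\{\frac\eta\Delta,\frac{\kappa^{1-\gamma}}{\sqrt n}\Big\},\qquad \mathcal R_{1,m}(h)\ge c\sqrt{\frac{\eta\,\kappa^{1-\gamma}}{\Delta\,mn}},$$
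*where $c>0$ is an absolute constant.*

For families of graphs, the difference between $\epsilon$ and $\eta$ disappears. Call a property *achievable* on $\mathcal G$ if, for every $\lambda,\epsilon>0$, there are $\epsilon$-accurate predictors for the cut model with weight $\lambda$, one for each $G\in\mathcal G$, that have the property. Implied constants may depend on $\mathcal G$, $\lambda$ and $\epsilon$.

**Corollary 1.** *For a family $\mathcal G$ of bounded degree, the following are equivalent.*

1. *$\mathcal G$ is hyperfinite.*
2. *It is achievable that each prediction depends only on inputs within graph distance $\mathrm O(1)$.*
3. *$\beta=\mathrm O(1)$ is achievable.*
4. *$\mathcal R_{2,m}=\mathrm O(1/\sqrt{mn})$ is achievable.*
5. *$\mathcal R_{1,1}=\mathrm O(1/\sqrt n)$ is achievable.*

We can also say when one example suffices at any rate of convergence.

**Corollary 2.** *Let $G_n$ be a sequence of graphs of bounded degree and order $n\to\infty$. Then $\mathcal R_{1,1}\to0$ is achievable if and only if $\kappa(G_n,\eta)=\mathrm o(n)$ for every $\eta$. Further, $\mathcal R_{2,1}\to0$ is achievable if $\kappa(G_n,\eta)=\mathrm o(\sqrt n)$ for every $\eta$, and only if $\kappa(G_n,\eta)\le n^{1/2+\mathrm o(1)}$ for every $\eta$.*

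The passage from stability to generalization holds for every predictor, with no reference to a model.

**Theorem 3.** *Let $n\ge64$, $r\triangleq\lfloor\sqrt n/2\rfloor$ and $\theta\ge2$. Every predictor $h$ satisfies*
$$\frac{\omega_h(r)}{120\,n\sqrt m}\ \le\ \mathcal R_{\theta,m}(h)\ \le\ \frac{2\theta\,\omega_h(r)}{n\sqrt m}+\frac{\theta}{2\sqrt{mn}}.\tag{1}$$
*Moreover, for every integer $d\ge1$,*
$$\mathcal R_{1,m}(h)\ge\frac{\omega_h(d)}{11\,n\sqrt{dm}}.\tag{2}$$

The proofs rest on six lemmas. The first gives the upper bounds, including their uniform version.

**Lemma 1.** *Theorem 2(a) holds with a $\{\pm1\}$-valued predictor whose outputs depend only on inputs within distance $\kappa$. Let $\mathcal H$ consist of these predictors for finitely many pairwise models. For data in $\mathcal P_\theta$, with probability at least $1-\delta$, the empirical loss of every $h\in\mathcal H$ is within*
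$$\theta\kappa\sqrt{\ln(2|\mathcal H|/\delta)/(2mn)}$$
*of its risk. For data in $\mathcal P_1$, the factor $\theta\kappa$ can be replaced by $\sqrt\kappa$.*

**Proof** Delete at most $\eta n$ edges to leave components of size at most $\kappa$. Let $h$ minimize the remaining energy on each component, breaking ties lexicographically. The deleted terms have sum in $[0,\eta n]$, so $h$ is $\eta$-accurate.

Changing $Z_i$ affects only the predictions and losses in its component. Hence $\beta(h)\le2\kappa$, and Theorem 1 applies to $L$ with $c=\kappa/n$. Also $\operatorname{Var}L\le1/4$, since $L\in[0,1]$. For data in $\mathcal P_1$, the components $B$ contribute independent terms to $L$, with ranges of length at most $|B|/n$, and $\sum_B|B|^2/n^2\le\kappa/n$. Hoeffding's lemma then gives $\mathbb Ee^{t(L-\overline L)}\le e^{t^2\kappa/(8n)}$. Averaging over the examples proves the bounds on $\mathcal R$. The Chernoff and union bounds prove the rest. ■

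We next identify the part of the graph that obstructs stability.

**Definition 5.** For $\tau\in(0,1]$, a nonempty set $U\subseteq V$ is a *$(d,\tau)$-core* if the induced graph $G[U]$ has no isolated nodes and its Laplacian has exactly $d$ eigenvalues below $\tau$, counted with multiplicity.

For a core, write $N\triangleq|U|$. Let $W\subseteq\mathbb R^U$ be the span of the corresponding eigenvectors, and $\Pi$ the orthogonal projection onto $W$. Let $Q(u)\triangleq\sum(u_i-u_j)^2$, summed over the edges of $G[U]$, be the quadratic form of the Laplacian. Note that $d\ge1$.

The eigenvalue count in the next lemma is a version of the bound in [1]. We prove it by the heat-flow method used in [8].

**Lemma 2.** *If $\kappa=\kappa(G,\eta)\ge2$ and $\gamma\in(0,1)$, then $G$ has a $(d,\tau)$-core with*
$$N\ge\frac{\eta n}{\Delta},\qquad \tau=\frac{\gamma\eta^2}{8\Delta},\qquad d\le\frac{6N}{\kappa^{1-\gamma}}.$$

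**Proof** Put $k=\kappa-1$ and start with $U=V$. While some nonempty $S\subseteq U$ has $|S|\le k$ and $e(S,U\setminus S)<\eta|S|/2$, delete those edges and remove $S$ from $U$. This deletes at most $\eta n/2$ edges. If the final $U$ had at most $\eta n/\Delta$ nodes, we could also delete its at most $\eta n/2$ internal edges. All components would then have at most $k$ nodes, contrary to the definition of $\kappa$. Hence $N>\eta n/\Delta$, and
$$e(S,U\setminus S)\ge\eta|S|/2\quad\text{for all }S\subseteq U\text{ with }|S|\le k.\tag{3}$$
In particular, $G[U]$ has no isolated nodes.

Let $u\ge0$ be supported on at most $k$ nodes of $U$. Integrating (3) over the level sets of $u^2$ and applying Cauchy–Schwarz gives
$$\frac\eta2\|u\|_2^2\le\sum|u_i^2-u_j^2|\le\sqrt{Q(u)\cdot2\Delta\|u\|_2^2},$$
where the sum is over the edges of $G[U]$. Thus $Q(u)\ge a\|u\|_2^2$, with $a\triangleq\eta^2/(8\Delta)$.

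For a probability vector $p$ on $U$, take $u=(p-1/k)_+$. It has at most $k$ nonzero entries, and $u_i^2\ge p_i^2-2p_i/k$. Therefore
$$Q(p)\ge Q(u)\ge a\big(\|p\|_2^2-2/k\big).$$

Let $M$ be the Laplacian of $G[U]$, and let $p_t$ be any column of $e^{-tM}$. This is a probability vector, and $\frac{d}{dt}\|p_t\|_2^2=-2Q(p_t)$. By Grönwall's inequality, $\|p_t\|_2^2\le2/k+e^{-2at}$. Set $t=(\ln k)/(2a)$ and sum over the columns to obtain $\operatorname{tr}e^{-2tM}\le3N/k$. Each eigenvalue below $\tau=\gamma a$ contributes at least $k^{-\gamma}$ to this trace. So $d\le3N/k^{1-\gamma}$, and $k\ge\kappa/2$ finishes the proof. ■

When $\kappa$ is linear in $n$, the usual expander decomposition gives a better core.

**Lemma 3.** *If $\kappa=\kappa(G,\eta)\ge2$, then $G$ has a $(1,\varphi^2/(2\Delta))$-core with $N\ge\kappa$, where $\varphi\triangleq\eta/(1+\log_2(n/\kappa))$.*

**Proof** Start with the partition $\{V\}$. While a part $U$ of size at least $\kappa$ has a subset $S$ with $|S|\le|U|/2$ and $e(S,U\setminus S)<\varphi|S|$, split off $S$ and charge the deleted edges evenly to its nodes. A node is charged only when its part has size at least $\kappa$ and shrinks by at least half. This happens at most $1+\log_2(n/\kappa)$ times, so at most $\eta n$ edges are deleted.

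Some final part therefore has at least $\kappa$ nodes, and its edge expansion is at least $\varphi$. By the discrete Cheeger inequality [17], its second Laplacian eigenvalue is at least $\varphi^2/(2\Delta)$. ■

On a core, every labeling with a small cut is close to $W$.

**Lemma 4.** *If $U$ is a $(d,\tau)$-core and $y\in[-1,1]^n$, then $\|\Pi y_U\|_2^2\ge N-4\operatorname{cut}(y)/\tau$.*

**Proof** Sum the identity $2(1-y_iy_j)=(y_i-y_j)^2+(1-y_i^2)+(1-y_j^2)$ over the edges of $G[U]$. Since no node is isolated and $\tau\le1$,
$$4\operatorname{cut}(y)\ge Q(y_U)+N-\|y_U\|_2^2\ge\tau\big(\|y_U\|_2^2-\|\Pi y_U\|_2^2\big)+\tau\big(N-\|y_U\|_2^2\big).\quad■$$

The next lemma is the central step. It shows that changing $d$ inputs can move a constant fraction of $N$ predictions.

**Lemma 5.** *Let $U$ be a $(d,\tau)$-core, $0<\lambda\le\tau/400$ and $\epsilon n\le\lambda N/2$. Every $\epsilon$-accurate predictor $h$ for the cut model with weight $\lambda$ has $\omega_h(d)\ge N/200$.*

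**Proof** We use only inputs $x\in\{\pm1\}^U$, extended by zero outside $U$, and write $y(x)\triangleq h(x)_U$.

*Consequences of accuracy.* One of the two constant labelings has energy at most $\lambda N/2$. So $\operatorname{cut}(h(x))\le\lambda N$, and Lemma 4 gives $\|\Pi y(x)\|_2^2\ge0.99N$. Since $y(x)\in[-1,1]^U$, it follows that
$$\|y(x)\|_1\ge0.99N,\qquad \|y(x)-\Pi y(x)\|_2\le\sqrt N/10.\tag{4}$$
Negating a prediction preserves its cut, so $\mathcal E_x(-h(x))-\mathcal E_x(h(x))=\lambda\langle x,y(x)\rangle$. By accuracy this is at least $-\epsilon n$. Hence
$$\langle x,y(x)\rangle\ge-N/2.\tag{5}$$

*A fixed point.* For each set $J\subseteq U$ of $d+1$ coordinates, the restrictions of $W$ to $J$ form a proper subspace of $\mathbb R^J$. Choose $\xi\in\mathbb R^U$ with $\|\xi\|_2\le\sqrt N/100$ whose restrictions avoid these finitely many subspaces. Then every $w\in W$ agrees with $\xi$ in at most $d$ coordinates. Define
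$$I(w)\triangleq\{x\in\{\pm1\}^U: x_i(w_i-\xi_i)\le0\text{ for all }i\in U\},$$
$$\Phi(w)\triangleq\operatorname{conv}\{\Pi y(x):x\in I(w)\}.$$
The set $I(w)$ is nonempty, and any two of its members differ in at most $d$ coordinates.

Each $\Phi(w)$ is a nonempty compact convex subset of the ball $\{w\in W:\|w\|_2\le\sqrt N\}$. The map $\Phi$ has a closed graph, because $I(w')\subseteq I(w)$ for all $w'$ close enough to $w$. Kakutani's theorem [11] states that a closed-graph map from a nonempty compact convex Euclidean set to its nonempty convex subsets has a fixed point. So there is a $w$ with $w\in\Phi(w)$.

*The contradiction.* Suppose that $\omega_h(d)<N/200$. Fix $x\in I(w)$ and put $y=y(x)$. Every $x'\in I(w)$ satisfies
$$\|y-y(x')\|_2^2\le2\|y-y(x')\|_1\le N/100.$$
Since $w$ is a convex combination of the vectors $\Pi y(x')$, we have $\|\Pi y-w\|_2\le\sqrt N/10$. Put $v=y-(w-\xi)$. By (4),
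$$\|v\|_1\le\sqrt N\big(\|y-\Pi y\|_2+\|\Pi y-w\|_2+\|\xi\|_2\big)\le0.21N.$$
The definition of $I(w)$ gives $\langle x,w-\xi\rangle=-\|w-\xi\|_1$. Therefore
$$\langle x,y\rangle\le-\|w-\xi\|_1+\|v\|_1\le-\|y\|_1+2\|v\|_1\le-0.57N,$$
which contradicts (5). ■

The last lemma is an integrated form of the Cramér–Rao inequality.

**Lemma 6.** *Let $0<b_0\le1$. For $|b|\le b_0$, generate an example by drawing $k$ independent signs of mean $b$ and applying a random map that does not depend on $b$. Suppose that the risks of $h$ at $b=b_0$ and $b=-b_0$ differ by $\delta$. Then every estimate from $m$ examples has root-mean-square error at least $\delta/(2+\pi b_0\sqrt{mk})$ for some $b$.*

**Proof** Let $\rho$ be the largest error over $b$, and let $\mu(b)\triangleq\mathbb E_b\hat L$, which is a polynomial in $b$. For $|b|<b_0$, the derivative $\mu'(b)$ is the covariance of $\hat L$ with the score of the $mk$ signs. The score has variance $mk/(1-b^2)$, so $|\mu'(b)|\le\rho\sqrt{mk/(1-b^2)}$. The bias at each endpoint is at most $\rho$. Hence
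$$\delta\le2\rho+2\rho\sqrt{mk}\,\arcsin b_0\le\rho\big(2+\pi b_0\sqrt{mk}\big).\quad■$$

We can now prove the two theorems.

**Proof [Theorem 3]** Write $\omega=\omega_h(r)$, and note that $r\ge\sqrt n/4$.

*Upper bound in (1).* Let $F=nL$ and $c=1+\omega/(2r)$. If $\mathbf z$ and $\mathbf z'$ differ in $j$ coordinates, then
$$|F(\mathbf z)-F(\mathbf z')|\le j+\omega_h(j)/2\le cj+\omega/2.$$
Define $\tilde F(\mathbf z)=\min_{\mathbf z'}\{F(\mathbf z')+c\,d_H(\mathbf z,\mathbf z')\}$, where $d_H$ is the Hamming distance. Then $\tilde F$ changes by at most $c$ per coordinate, and $0\le F-\tilde F\le\omega/2$. By Theorem 1, the standard deviation of $F$ is at most
$$c\theta\sqrt n/2+\omega/4\le\theta\sqrt n/2+2\theta\omega.$$
Dividing by $n\sqrt m$ gives the bound.

*Inequality (2).* Take $x,x'$ attaining $\omega_h(d)$. Fix the labels to be the signs of $h(x')-h(x)$, with $\operatorname{sign}0=1$. At each coordinate where the inputs differ, independently use $x'_i$ with probability $(1+b)/2$ and $x_i$ otherwise. Elsewhere use their common value. These are product distributions, and the risks at $b=\pm1$ differ by $\omega_h(d)/(2n)$. Apply Lemma 6 with $b_0=1$ and $k\le d$, using $2(2+\pi)<11$.

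*Lower bound in (1).* Take $x,x'$ attaining $\omega$. Let $D$ be the set where they differ, and let $v=h(x')-h(x)$. Put $k=\lceil n/4\rceil\ge16$. The complement of $D$ contains two disjoint sets of size $k$. Let $A$ be one of them with $\|v_A\|_1\le\omega/2$.

For $\zeta\in\{\pm1\}$ and $|b|\le b_0\triangleq4/\sqrt k$, generate an example as follows.

- The labels on $A$ are independent with mean $b$. Let $S$ be their sum.
- The labels outside $A$ are $Y_i=\zeta\operatorname{sign}v_i$.
- Given the labels, each $j\in D$ independently receives $x'_j$ with probability $1/2+S/(2r)$, truncated to $[0,1]$, and $x_j$ otherwise. All other inputs equal those of $x$.

Order the nodes with $A$ first. Changing one label in $A$ changes the probability in the last step by at most $1/r$. Couple the later labels identically, and use common uniform variables for the inputs in $D$. The row sum of a node in $A$ is then at most $1+|D|/r\le2$. The remaining nodes are conditionally independent given $\mathbf Z_A$, so their row sums are $1$. Thus all of these distributions lie in $\mathcal P_2\subseteq\mathcal P_\theta$.

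At $b=b_0$, the sum $S$ has mean $4\sqrt k$ and variance at most $k$. Since $r\le\sqrt k$, Chebyshev's inequality gives $S\ge r$, and hence $\mathbf X=x'$, with probability at least $8/9$. Likewise, $\mathbf X=x$ with probability at least $8/9$ at $b=-b_0$.

Let $\psi(\mathbf X)=\sum_{i\notin A}(\operatorname{sign}v_i)\,h(\mathbf X)_i$. We have $\psi(x')-\psi(x)\ge\omega/2$. Any two possible inputs differ only on $D$, so their values of $\psi$ differ by at most $\omega$. Therefore
$$\mathbb E_{b_0}\psi-\mathbb E_{-b_0}\psi\ge\omega/2-2\omega/9\ge\omega/4.$$
The risk is
$$\frac12-\frac{\zeta}{2n}\,\mathbb E_b\psi-\frac1{2n}\,\mathbb E_b\sum_{i\in A}Y_i\,h(\mathbf X)_i,$$
and the last term does not depend on $\zeta$. For one choice of $\zeta$, the risks at $\pm b_0$ thus differ by at least $\omega/(8n)$. Apply Lemma 6, using $8(2+4\pi)<120$. ■

**Proof [Theorem 2]** Part (a) is Lemma 1. For part (b), take the core from Lemma 2. The assumptions on $\lambda$ and $\epsilon$ imply those of Lemma 5, so $\omega_h(d)\ge N/200$. Recall that $N/d\ge\kappa^{1-\gamma}/6$ and $N/n\ge\eta/\Delta$.

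First, $\beta(h)\ge\omega_h(d)/d\ge\kappa^{1-\gamma}/1200$.

Second, let $r$ be as in Theorem 3. If $d\le r$, then $\omega_h(r)\ge\eta n/(200\Delta)$. If $d>r$, then
$$\omega_h(r)\ge\frac r{2d}\,\omega_h(d)\ge\frac{\sqrt n\,\kappa^{1-\gamma}}{9600}.$$
In both cases, (1) gives the bound on $\mathcal R_{2,m}$.

Third, (2) gives
$$\mathcal R_{1,m}(h)\ge\frac1{2200}\sqrt{\frac Nn\cdot\frac Nd\cdot\frac1{mn}}\ge\frac1{2200}\sqrt{\frac{\eta\,\kappa^{1-\gamma}}{6\Delta\,mn}}.\quad■$$

**Proof [Corollaries 1 and 2]** Graphs with fewer than 64 nodes can be ignored. In Corollary 1, Lemma 1 gives $1\Rightarrow2$, and bounded degree gives $2\Rightarrow3$. Theorem 1 with $c=(1+\beta/2)/n$ gives $3\Rightarrow4$, and $\mathcal P_1\subseteq\mathcal P_2$ gives $4\Rightarrow5$. For $5\Rightarrow1$, fix $\eta$ and apply the last bound of Theorem 2(b) with $\gamma=1/2$.

In Corollary 2, both sufficient conditions follow from Theorem 2(a). If $\mathcal R_{2,1}\to0$ is achievable, then Theorem 2(b) gives $\kappa^{1-\gamma}=\mathrm o(\sqrt n)$ for every $\gamma$, so $\kappa\le n^{1/2+\mathrm o(1)}$. Finally, suppose that $\kappa(G_n,\eta)\ge c_0n$ along a subsequence, with $c_0>0$. Lemma 3 gives cores with $d=1$, $N\ge c_0n$ and $\tau$ bounded away from zero. For small enough fixed $\lambda,\epsilon>0$, Lemma 5 and (2) then give $\mathcal R_{1,1}\ge c_0/2200$. ■

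Theorem 2 concerns deterministic predictors that are accurate on every input. One might hope to avoid it by randomizing inference, or by tuning it to the input distribution. If the model allows both attractive and repulsive edges, the empirical loss still fluctuates at the slower rate.

In the *signed model*, the input $x_i$ lists a sign $x_{ij}$ for each neighbor $j<i$, and $\mathcal E_x(y)=\sum_{\{i,j\}\in E}(1-x_{ij}y_iy_j)/2$. The *planted inputs* are $X_{ij}=T_iT_j$, with $T$ uniform on $\{\pm1\}^n$. Their minimum energy is zero. The next proof uses the gauge symmetry familiar from spin glasses [18].

**Theorem 4.** *Let $\kappa=\kappa(G,\eta)\ge2$, $\gamma\in(0,1)$ and $\epsilon\le\gamma\eta^3/(64\Delta^2)$. Let $h$ be a random predictor, independent of the data, with $\mathbb E\,\mathcal E_{\mathbf X}(h(\mathbf X))\le\epsilon n$ on planted inputs. Then there is a Markov random field on $G$, with planted inputs and law in $\mathcal P_{1+\Delta}$, for which the empirical loss $\hat L$ on $m$ examples satisfies*
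$$\mathbb E\big[(\hat L-\overline L(h))^2\big]\ge\frac{\eta\,\kappa^{1-\gamma}}{96\,\Delta\,mn}.$$
*The expectation is over $h$ and the data, and $\overline L(h)$ is the risk of the realized predictor.*

**Proof** Put $f_i=T_i\,h(\mathbf X)_i$, so that $\operatorname{cut}(f)=\mathcal E_{\mathbf X}(h(\mathbf X))$. Replacing $T$ by $-T$ preserves $\mathbf X$ and negates $f$. Thus $\mathbb E[f\mid h]=0$.

Let $C=\mathbb E[ff^\top]$. Take the core from Lemma 2, and extend $\Pi$ by zero to $\mathbb R^V$. By Lemma 4, $\operatorname{tr}(\Pi C)\ge N-4\epsilon n/\tau\ge N/2$. Since $\Pi$ has rank $d$, Cauchy–Schwarz gives
$$\mathbb E[f^\top Cf]=\operatorname{tr}(C^2)\ge N^2/(4d).$$
A convex function on $[-1,1]^n$ is maximized at a vertex. So some fixed $s\in\{\pm1\}^n$ has $s^\top Cs\ge N^2/(4d)$.

Set $Y_i=s_iT_i$. The law of $\mathbf Z$ is uniform subject to the edge constraints $X_{ij}=s_is_jY_iY_j$, so it is Markov on $G$. If $Z_i$ changes and the later coordinates of $T$ are coupled identically, then only neighbors of $i$ can disagree. Hence the law lies in $\mathcal P_{1+\Delta}$.

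Finally, $L=1/2-\langle s,f\rangle/(2n)$ has conditional mean $1/2$ given $h$, and the examples are conditionally independent. The mean squared deviation is therefore
$$\frac{s^\top Cs}{4n^2m}\ge\frac{N^2}{16\,d\,n^2m},$$
and Lemma 2 completes the proof. ■

## 4 Discussion

The two motivating applications of [14], image segmentation and network analysis, can fall on opposite sides of Corollary 1. Pixel grids have $\kappa=\mathrm O(1/\eta^2)$, and planar graphs have $\kappa=\mathrm O(\Delta^2/\eta^2)$ [13]. On these graphs, every pairwise model admits accurate inference at the rate $1/\sqrt{mn}$. A graph with edge expansion $\varphi$ has $\kappa>n/2$ whenever $\eta<\varphi/2$. On such graphs, for small fixed $\lambda$ and $\epsilon$, Lemmas 3 and 5 and inequality (2) show that the error is of order $1/\sqrt m$, however large each example is. Disjoint unions of expanders realize the intermediate values of $\kappa$.

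Being locally tree-like does not help. If the minimum degree is at least three, then a cycle survives the deletion of any $n/4$ edges, so $\kappa(G,1/4)$ is at least the girth. It was suggested in [14] that decay of influence with graph distance should give $\beta=\mathrm O(1)$ on bounded-degree graphs. By Corollary 1, accurate inference can have this property for all models exactly when the graphs are hyperfinite.

Theorem 2 also shows that weak dependence can cost more than a constant factor. Raising $\|\mathbf\Theta\|_\infty$ from $1$ to $2$ moves the threshold for generalization from $\kappa\approx n$ to $\kappa\approx\sqrt n$. The field responsible has faint long-range dependence, which the coupling condition permits. We do not know whether fields that are Markov on $G$ can force the same rate.

Like the guarantees that they match, our lower bounds are worst-case over distributions. The hard distribution depends on the predictor, and its nodes need not be identically distributed. Some restriction on $\lambda$ is necessary, since for $\lambda>\Delta$ the MAP labeling simply copies all available evidence. Accuracy is measured by the energy of the labels that the predictor outputs, so the bounds do not exclude stable fractional solutions of a convex relaxation before rounding.

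Two quantitative gaps remain. One is the polynomial difference between the accuracies in the two parts of Theorem 2. The other is the factor $\kappa^\gamma$. For $\kappa\ge3$, choosing $\gamma=1/\ln\kappa$ makes this factor constant, at the price of a logarithmic factor in $\lambda$ and $\epsilon$. Whether it can be removed at no cost is open.
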